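# A TIGHT EXPONENTIAL BOUND FOR SUBMODULAR FORMULATIONS OF PERFECT MATCHINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A submodular formulation of size $N$ describes a polyhedron as an affine image of an affine section of the polyhedron of an arbitrary submodular function on $N$ elements. We prove the following for an absolute constant $\gamma>0$ and all large even $n$. If a polyhedron has such a formulation and satisfies all odd-set inequalities of $K_n$, then it contains at most a fraction $N2^{-\gamma n}$ of the perfect matchings. Hence the smallest submodular formulation of the perfect matching polytope has size $2^{\Theta(n)}$. If additional 0-1 variables are allowed, $\Theta(n)$ of them are necessary and sufficient for size $2^{o(n)}$.

## 1. INTRODUCTION

Fujishige [7] studied linear systems whose right-hand side is a submodular function on $\{0,\pm1\}$-vectors. Generalized polymatroids, polymatroid intersections and the Edmonds–Giles polyhedra all arise from these systems, directly or by projection. We ask whether Edmonds's perfect matching polytope [4] can be reached in the same way. We allow any submodular functions, any linear equations and any projection. Rothvoss's bound for linear extended formulations [14] does not answer this question, because a single submodular system on $N$ elements can require $2^{\Omega(N)}$ inequalities in every linear extended formulation [13].

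We show that $2^{\Omega(n)}$ elements are needed for $K_n$, which is best possible up to the constant in the exponent. The bound persists if the formulation, while satisfying all odd-set inequalities, has to contain only a suitable exponentially small fraction of the perfect matchings. It therefore also covers disjunctions and mixed 0-1 formulations. The proof does not use Rothvoss's theorem, which it contains as a special case.

## 2. DEFINITIONS

Let $S$ be a nonempty finite set, and let $\mathcal D\subseteq2^S$ contain $\emptyset$ and be closed under union and intersection. For a submodular function $f:\mathcal D\to\mathbb R$ with $f(\emptyset)=0$, put

$$P(f)=\{y\in\mathbb R^S\mid \forall X\in\mathcal D:\ y(X)\le f(X)\}.\tag{2.1}$$

A polyhedron $P$ has a *submodular formulation of size* $N$ if

$$P=\pi(P(f)\cap L)\tag{2.2}$$

for some such $f$ with $|S|=N$, an affine subspace $L$ and an affine map $\pi$. Nothing is assumed about the computability of $f$ or the coefficients of $L$ and $\pi$.

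A product of polyhedra (2.1) is again of the form (2.1), and so are a line and a half-line. Thus (2.2) may contain many submodular systems, together with free variables and ordinary inequalities. In particular, a linear extended formulation of a polytope with $N$ inequalities gives, in slack variables, a submodular formulation of size $N$.

Let $V$ be the vertex set of $K_n$, with $n$ even. We identify perfect matchings with their characteristic vectors and write $P_n$ for their convex hull. The *odd-set inequalities* are

$$x(\delta(U))\ge1\qquad(U\subseteq V,\ |U|\text{ odd}),\tag{2.3}$$

where $\delta(U)$ is the set of edges leaving $U$. For an odd set $U$ and a perfect matching $M$, put $s(U,M)=|M\cap\delta(U)|-1$. We call $U$ *tight* for $M$ if $s(U,M)=0$.

A *flow* on a finite set $I$ is a nonnegative function $\phi$ on the *arcs* $g=(i,j)\in I\times I$. The *tail* of $g$ is $i$, and $\phi$ *uses* $g$ if $\phi(g)>0$. The *boundary* $\partial\phi\in\mathbb R^I$ is inflow minus outflow. We write $u^+=\max(u,0)$ and $u^-=(-u)^+$.

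## 3. THE LOWER BOUND

**Theorem 3.1:** There is a constant $\gamma>0$ such that the following holds for all sufficiently large even $n$. Suppose that $P$ has a submodular formulation of size $N$ and that (2.3) is valid for $P$. Then the fraction $\alpha$ of the perfect matchings of $K_n$ that lie in $P$ satisfies

$$\alpha\le N2^{-\gamma n}.\tag{3.1}$$

**Corollary 3.2:** For all sufficiently large even $n$:

(1) The minimum size of a submodular formulation of $P_n$ is $2^{\Theta(n)}$.

(2) If $P_n$ is the convex hull of finitely many polyhedra with submodular formulations of sizes $N_1,N_2,\dots$, then $\sum_jN_j\ge2^{\gamma n}$.

(3) If $P'$ has a submodular formulation of size $N$ and $P_n=\operatorname{conv}\{x\mid(x,z)\in P',\ z\in\{0,1\}^b\}$, then $2^bN\ge2^{\gamma n}$.

(Proof) In (2) every perfect matching lies in one of the polyhedra, so we sum (3.1). This gives the lower bound in (1), and the upper bound follows from [4]. Fixing $z$ only adds equations, so (3) follows from (2). Q.E.D.

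The values $b=n$ and $N=O(n^2)$ are attainable in (3). Take $x\ge0$, the degree equations, and $x(uv)\le\min(z_u+z_v,\ 2-z_u-z_v)$. Each choice of $z$ leaves the perfect matching polytope of a bipartite graph.

The proof of Theorem 3.1 starts with three lemmas. Let $\mathcal F$ be the set of perfect matchings in $P$, which we may assume nonempty. The first lemma combines Yannakakis's factorization [16] with the exchange graph of a submodular polyhedron [8].

**Lemma 3.3:** There exist a set $I$ with $|I|=N+1$, real functions $p_i$ $(i\in I)$ on the odd sets, vectors $y_M\in\mathbb R^I$ and flows $\phi_{M,M'}$ $(M,M'\in\mathcal F)$ with the following properties, where $h_g=p_j-p_i$ for $g=(i,j)$. We have $\partial\phi_{M,M'}=y_{M'}-y_M$. If $U$ is tight for $M$, then

$$h_g(U)\ge0\ \text{ for all arcs used by }\phi_{M,M'},\qquad \sum_g\phi_{M,M'}(g)h_g(U)=s(U,M').\tag{3.2}$$

(Proof) Choose $y_M\in P(f)\cap L$ with $\pi(y_M)=M$. By the Farkas lemma, for each odd $U$ there is an affine function that is nonnegative on $P(f)$ and equals $\pi(y)(\delta(U))-1$ on $L$. Let $p_i(U)$ be its coefficient of $y(i)$. Put $I=S\cup\{o\}$, $p_o=0$ and $y_M(o)=-y_M(S)$.

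The sets $X\in\mathcal D$ with $y_M(X)=f(X)$ form a lattice $\mathcal T$. Call $(i,j)$ admissible if no member of $\mathcal T$ contains $j$ and avoids $i$. Moving a small amount from $i$ to $j$ along an admissible arc keeps $y_M$ in $P(f)$. Hence $h_{(i,j)}(U)\ge0$ whenever $U$ is tight for $M$.

Let $X\subseteq I$ be a nonempty proper subset entered by no admissible arc. Then $o\notin X$, and $X$ is a union of intersections of members of $\mathcal T$. So $X\in\mathcal T$ and $(y_{M'}-y_M)(X)\le0$. By the feasibility theorem for uncapacitated flows, $y_{M'}-y_M$ is the boundary of a flow on admissible arcs. Its inner product with $(p_i(U))_{i\in I}$ is $s(U,M')-s(U,M)$. Q.E.D.

The second lemma is a standard entropy estimate of the kind used in [12], [14], [2].

**Lemma 3.4:** Let $\Omega$ and $G$ be finite, and let $\mathcal S\subseteq\Omega^Q$ have density $\beta>0$. Let $w_g:\Omega^Q\to\mathbb R_+$ $(g\in G)$ satisfy $\sum_gw_g\le\Lambda 1_{\mathcal S}$. For uniform $\omega\in\Omega^Q$, put

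$$Z_j=\max_{\sigma,\sigma'\in\Omega}\sum_g\big|\mathbb E[w_g\mid\omega_j=\sigma]-\mathbb E[w_g\mid\omega_j=\sigma']\big|.$$

Then

$$\frac1Q\sum_jZ_j\le\Lambda|\Omega|\,\beta\sqrt{\frac2Q\ln\frac{|G|+1}{\beta}}.\tag{3.3}$$

(Proof) After scaling and adding one index to $G$, we may assume $\sum_gw_g=1_{\mathcal S}$. Give $(\omega,g)$ probability proportional to $w_g(\omega)$, and put $d_j=\ln|\Omega|-H(\omega_j\mid g)$. Subadditivity of entropy and $H(\omega\mid g)\ge H(\omega)-H(g)$ give $\sum_jd_j\le\ln((|G|+1)/\beta)$. By Pinsker's inequality, with expectations over uniform $\omega$,

$$Z_j\le\sum_{\sigma,g}\big|\mathbb E[w_g\mid\omega_j=\sigma]-\mathbb Ew_g\big|\le|\Omega|\beta\sqrt{2d_j}.$$

Now apply the Cauchy–Schwarz inequality. Q.E.D.

The third lemma is the halving argument of learning theory [10]. For a family $\mathcal G$ of odd sets, let $[i]_{\mathcal G}$ be the set of $j\in I$ with $p_j=p_i$ on $\mathcal G$. For $\mathcal G\subseteq\mathcal G'$, call $i$ *typical for* $(\mathcal G,\mathcal G')$ if $|[i]_{\mathcal G'}|>\frac12|[i]_{\mathcal G}|$.

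**Lemma 3.5:** If $i$ and $j$ are typical for $(\mathcal G,\mathcal G')$ and $p_i=p_j$ on $\mathcal G$, then $p_i=p_j$ on $\mathcal G'$. In a chain $\mathcal G_0\subseteq\mathcal G_1\subseteq\cdots$, each $i$ fails to be typical in at most $\log_2|I|$ steps.

(Proof) Two strict majorities intersect, and each failure at least halves $[i]$. Q.E.D.

If Theorem 3.1 is false, there is a sequence of instances with

$$n\to\infty,\qquad\ln(N/\alpha)=o(n).\tag{3.4}$$

We fix such a sequence. Section 4 shows that certain averages of the $y_M$ are almost additive, and Section 5 shows that this is impossible.

## 4. ADDITIVITY

Put $q=\lfloor(n-20)/56\rfloor$. A *cell* is a set of five vertices, and a *couple* is a union of two cells, one of which is called first. Fix a partition of $V$ into:

- four *central cells* $a,b,c,d$, with union $C$;
- $q$ *inner couples*, $q$ *outer couples* and $2q$ couples called *switches*, numbered within each group;
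- $q$ *A-blocks* and $q$ *B-blocks*, of eight vertices each;
- the remaining vertices.

Fix a perfect matching of each A-block, whose edges we call *A-edges*, and one of the remaining vertices.

Let $m$ be a loopless multigraph on the central cells with all degrees in $\{1,3,5\}$. Let $\mathcal M(m)$ consist of the perfect matchings that

- contain the fixed edges;
- match each B-block within itself;
- match each couple within itself, with exactly one edge between its two cells;
- match $C$ within itself, with $m$ as the multigraph of edges between different cells.

Let $y(m)$ be the average of $y_M$ over $\mathcal M(m)\cap\mathcal F$. We call $m$ a *pairing* if all its degrees are 1. An *increment* is a loopless multigraph on the central cells with all degrees in $\{0,2\}$.

Choose $k,t\in\{1,\dots,q\}$ and $\zeta\in\{0,1\}^{t-1}$ uniformly at random. A *background* $X$ is the union of all inner couples, the switches $j<t$ with $\zeta_j=1$, any set of switches $j\ge t$, and any set of A-edges. We write $\mathbb E_X$ for the uniform average over backgrounds. For a central cell $x$, define the following families, where $X$ ranges over all backgrounds:

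$$\begin{aligned}\mathcal P_x&=\{X\cup x\}\cup\{X\cup(C-x)\},\\ \mathcal Z_0&=\{X\cup z\mid z\text{ is the first cell of an outer couple numbered below }k\},\\ \mathcal Z_1&=\{(X\cup C)-z\mid z\text{ is the first cell of an inner couple numbered below }k\}.\end{aligned}\tag{4.1}$$

The sets $[i]_{\mathcal Z_0\cup\mathcal Z_1}$ are called *classes*. Let $\ell_x(g)$ be the average of $|h_g|$ over $\mathcal P_x$. For $v\in\mathbb R^I$, put

$$\|v\|=\min\Big\{\sum_g\eta(g)\sum_x\ell_x(g)\ \Big|\ \partial\eta=v,\ \eta\text{ is a flow using only arcs inside classes}\Big\}.\tag{4.2}$$

This is a seminorm, with the value $\infty$ allowed.

For $M\in\mathcal M(m)$, the sets in $\mathcal Z_0\cup\mathcal Z_1$ are tight, and the sets in $\mathcal P_x$ have slack $\deg_m(x)-1$. Let $m$ be a pairing, $M\in\mathcal M(m)\cap\mathcal F$ and $M'\in\mathcal M(m')\cap\mathcal F$. By (3.2), $\phi_{M,M'}$ uses only arcs inside classes, and

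$$\|y_{M'}-y_M\|\le\sum_x(\deg_{m'}(x)-1)\le16.\tag{4.3}$$

Now relabel $V$ by a uniformly random permutation, independent of $k,t,\zeta$. The objects $\mathcal F,p_i,y_M,\phi_{M,M'}$ are carried along, while the partition stays fixed. For a fixed nonempty family $\mathcal N$ of perfect matchings, the density $\alpha(\mathcal N)=|\mathcal N\cap\mathcal F|/|\mathcal N|$ has expectation $\alpha$.

Let $\mathbb P_{\mathcal N}$ be the law obtained by reweighting with $\alpha(\mathcal N)/\alpha$. This law is invariant under permutations of $V$ that preserve $\mathcal N$. All arguments "by symmetry" below use this invariance. The expectation of $1/\alpha(\mathcal N)$ under $\mathbb P_{\mathcal N}$ is at most $1/\alpha$, so

$$n^{-1}\ln(1/\alpha(\mathcal N))\to0\quad\text{in }\mathbb P_{\mathcal N}\text{-probability}.\tag{4.4}$$

Call $\mathcal N$ and $\mathcal N'$ *equivalent* if $\mathbb E|\alpha(\mathcal N)-\alpha(\mathcal N')|=o(\alpha)$ under the uniform law. In that case $\mathbb P_{\mathcal N}$ and $\mathbb P_{\mathcal N'}$ have total variation distance $o(1)$, and $\alpha(\mathcal N')/\alpha(\mathcal N)\to1$ in probability under either.

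A *B-family* consists of all perfect matchings that match each B-block within itself and equal a given matching elsewhere.

**Lemma 4.1:** Let $W$ be a set of eight vertices outside the B-blocks. Two B-families that match $W$ within itself and differ only on $W$ are equivalent, uniformly in their choice.

(Proof) Let $\omega$ specify a perfect matching in $W$ and in each B-block, so that $|\Omega|=105$ and $Q=q+1$. Apply Lemma 3.4 to the indicator of $\mathcal F$. By symmetry all $Z_j$ have the same expectation under the uniform law. The function $\beta\sqrt{\ln(2/\beta)}$ is concave on $[0,1]$, and $\mathbb E\beta=\alpha$. So this expectation is $O(\alpha\sqrt{\ln(2/\alpha)/q})=o(\alpha)$. Q.E.D.

Given a pairing $m$ and increments $\rho_1,\rho_2$, put

$$m_0=m,\qquad m_1=m+\rho_1,\qquad m_2=m+\rho_2,\qquad m_{12}=m+\rho_1+\rho_2.$$

Fix a B-family $\mathcal N_0\subseteq\mathcal M(m)$. Its matchings have two edges inside each central cell. Let $W_1$ be the union of one such edge from each central cell, and $W_2$ the union of the other four. Rematch $W_1$ to realize $\rho_1$, or $W_2$ to realize $\rho_2$, or both. This gives B-families $\mathcal N_*\subseteq\mathcal M(m_*)$ for $*=1,2,12$, all equivalent to $\mathcal N_0$.

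Let $\tau$ range over the permutations that preserve every cell and fix all other vertices. The families $\tau\mathcal N_*$ cover $\mathcal M(m_*)$ uniformly. By averaging, the families $\mathcal M(m_*)$ are equivalent to each other. For two pairings $m,m'$ we have $m+2m'=m'+(m+m')$, so $\mathcal M(m)$ and $\mathcal M(m')$ are equivalent as well.

We call a random quantity *negligible* if it tends to zero in probability under these asymptotically equal laws $\mathbb P_{\mathcal M(m)}$. With probability tending to one, all the vectors $y(m_*)$ are defined.

**Lemma 4.2:** $\|y(m_{12})-y(m_1)-y(m_2)+y(m_0)\|$ is negligible.

(Proof) Let $\bar y_*$ be the average of $y_M$ over $\mathcal N_*\cap\mathcal F$, or $\bar y_0$ if this set is empty. We first show that

$$\|\bar y_{12}-\bar y_1-\bar y_2+\bar y_0\|\to0\quad\text{in }\mathbb P_{\mathcal N_0}\text{-probability}.\tag{4.5}$$

Choose $M$ uniformly in $\mathcal N_0\cap\mathcal F$. Given $M$, the relabelled data have law $\mathbb P_{\{M\}}$, which is invariant under permutations preserving $M$. Let $\phi_*$ be the average of $\phi_{M,M'}$ over $M'\in\mathcal N_*\cap\mathcal F$, or zero if this set is empty. With probability tending to one, none of these sets is empty.

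Fix one of the eight sets $R$ of the form $x$ or $C-x$, and put

$$h(g)=\mathbb E_Xh_g(X\cup R),\qquad h'(g)=\mathbb E_Xh_g(X\cup(R-W_2)).$$

The sets occurring here are tight for $M$, so $h,h'\ge0$ on all arcs used. We claim that, in probability,

$$\sum_g|h-h'|\,\phi_1\to0,\qquad\sum_gh'\,|\phi_{12}-\phi_1|\to0.\tag{4.6}$$

For the first claim, let $\omega$ select a subset of the four edges of $M$ in $W_2$ and in each A-block. Let $U(\omega)$ be the union of the selected edges inside these $q+1$ blocks, and let it agree with $X\cup R$ elsewhere. Put $w_g(\omega)=\phi_1(g)\mathbb E_Xh_g(U(\omega))$. By (3.2), these functions are nonnegative and their sum is at most 4. Exchanging $W_2$ with an A-block, edge by edge, preserves $M$ and $\mathcal N_1$. Lemma 3.4 and symmetry therefore give the first claim.

For the second claim, let $\hat{\mathcal N}$ be obtained from $\mathcal N_1$ by allowing every perfect matching of $W_2$. By Lemma 4.1 it is equivalent to $\mathcal N_0$. Regard $\hat{\mathcal N}$ as a product over $W_2$ and the B-blocks. Put $w_g(M')=h'(g)\phi_{M,M'}(g)$ for $M'\in\hat{\mathcal N}\cap\mathcal F$, and $w_g(M')=0$ otherwise. Then $\sum_gw_g\le4\cdot1_{\mathcal F}$.

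Exchanging $W_2$ with a B-block by a permutation that preserves $M$ also preserves $\hat{\mathcal N}$ and the sets defining $h'$. So the bounded variables $Z_j/\alpha(\hat{\mathcal N})$ are identically distributed. Their average tends to zero in probability by (3.3) and (4.4), and hence so does each of them. For the block $W_2$ this gives

$$\frac1{\alpha(\hat{\mathcal N})}\sum_gh'\,\big|\alpha(\mathcal N_{12})\phi_{12}-\alpha(\mathcal N_1)\phi_1\big|\to0.$$

The ratios of the three densities tend to 1, and $\sum_gh'\phi_1$ and $\sum_gh'\phi_{12}$ are at most 4. The second claim follows.

By (3.2) and counting cut edges, we also have

$$h\phi_0=0,\qquad h'\phi_2=0,\qquad\sum_gh\,(\phi_1+\phi_2-\phi_{12})=0.\tag{4.7}$$

On every arc,

$$\begin{aligned}(\phi_1+\phi_2-\phi_{12})^+&\le\min(\phi_1,\phi_2)+(\phi_1-\phi_{12})^++(\phi_2-\phi_{12})^+,\\ h\min(\phi_1,\phi_2)&\le|h-h'|\phi_1+h'\phi_2,\\ h(\phi_1-\phi_{12})^+&\le|h-h'|\phi_1+h'|\phi_1-\phi_{12}|.\end{aligned}$$

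The last inequality and (4.6) have counterparts with the indices 1 and 2 exchanged. Hence $\sum_gh(\phi_1+\phi_2-\phi_{12})^+\to0$, and (4.7) yields

$$\sum_gh\,|\phi_{12}-\phi_1-\phi_2+\phi_0|\to0.$$

Sum over $R$, and reverse the arcs on which this signed flow is negative. This proves (4.5).

Finally, write $\bar y_*^\tau$ for the averages belonging to $\tau\mathcal N_*$. We have $y(m_*)=\sum_\tau\nu_*(\tau)\bar y_*^\tau$, where the distribution $\nu_*$ is proportional to $\alpha(\tau\mathcal N_*)$. By Lemma 4.1,

$$\sum_\tau|\nu_*(\tau)-\nu_0(\tau)|\le\frac{2\,\mathbb E_\tau|\alpha(\tau\mathcal N_*)-\alpha(\tau\mathcal N_0)|}{\alpha(\mathcal M(m))}$$

is negligible. By (4.3) we may therefore replace each $\nu_*$ by $\nu_0$, with negligible error. If the data have law $\mathbb P_{\mathcal M(m)}$ and $\tau$ is drawn from $\nu_0$, then, given $\tau$, the data have law $\mathbb P_{\tau\mathcal N_0}$. The quantity in (4.5) is bounded by (4.3). So (4.5) and the triangle inequality finish the proof. Q.E.D.

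For distinct central cells $x,x'$, let $m$ be the pairing that contains the edge $xx'$, and put $Y_{xx'}=y(m+2xx')-y(m)$.

**Corollary 4.3:** $\|Y_{ab}+Y_{cd}-Y_{ad}-Y_{bc}\|$ is negligible. The same holds after any permutation of the central cells.

(Proof) Put $m=ab+cd$, $m'=ad+bc$ and $v_{ij}=y(im+jm')-y(m)$. Write $\approx$ when the difference has negligible seminorm. By (4.3), $\|v_{01}\|=0$. Lemma 4.2 gives the following relations.

| pairing | increments | relation |
|---|---|---|
| $m'$ | $2m,\ 2m$ | $v_{41}\approx2v_{21}$ |
| $m$ | $2m,\ m+m'$ | $v_{41}\approx v_{30}+v_{21}$ |
| $m$ | $m+m',\ m+m'$ | $v_{32}\approx2v_{21}$ |
| $m'$ | $2m,\ m+m'$ | $v_{32}\approx v_{21}+v_{12}$ |

Thus $v_{30}\approx v_{21}\approx v_{12}$. Exchanging $m$ and $m'$ gives $v_{03}\approx v_{12}$. Two more applications of Lemma 4.2 give $v_{30}\approx Y_{ab}+Y_{cd}$ and $v_{03}\approx Y_{ad}+Y_{bc}$. Q.E.D.

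## 5. FAILURE OF ADDITIVITY

In each class we choose an origin for which the flows realizing $Y_{ad}$ and $Y_{bc}$ lie essentially on two coordinate axes. Corollary 4.3 will then force a sign to alternate around the triangle $a,b,c$.

Let $K$ be a class and $x$ a central cell. If some $i\in K$ is typical for $(\mathcal Z_0,\ \mathcal Z_0\cup\{X\cup x\}_X)$, put $\theta_K=p_i$ on the sets $X\cup x$. Otherwise put $\theta_K=0$ on them. This is well defined by Lemma 3.5. Define $\theta_K$ on the sets $X\cup(C-x)$ in the same way, using $\mathcal Z_1$.

Let $m$ be the pairing containing $xx'$. Let $\Phi_{xx'}$ be the average of $\phi_{M,M'}$ over $M\in\mathcal M(m)\cap\mathcal F$ and $M'\in\mathcal M(m+2xx')\cap\mathcal F$, or zero if one of these sets is empty. Outside that unlikely event, $\partial\Phi_{xx'}=Y_{xx'}$.

We state the properties of $\Phi=\Phi_{ab}$; the other five flows are analogous. For this purpose regard $ab$ and $cd$ as two more couples. Let $U$ be a union of cells and A-edges that splits exactly one couple. By (3.2), every arc used by $\Phi$ has $h_g(U)\ge0$. Moreover,

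$$\begin{cases}\sum_g\Phi(g)h_g(U)=2&\text{if the split couple is }ab\text{ and }\Phi\text{ is defined by nonempty sets},\\ h_g(U)=0\text{ on all arcs used}&\text{if the split couple is not }ab.\end{cases}\tag{5.1}$$

Put $\mu(g)=\Phi(g)(\ell_a(g)+\ell_b(g))/2$. For $K\subseteq I$, let $\mu(K)$ be the sum of $\mu(g)$ over the arcs inside $K$. For $g=(i,j)$ and $r\in I$, put

$$h_{g,r}=(p_j-p_r)^+-(p_i-p_r)^+.$$

Let $\Delta(g,r)$ be the absolute difference between the averages of $h_{g,r}$ over $\mathcal P_a$ and over $\mathcal P_b$. Define

$$D(K)=\frac1{\mu(K)}\sum_{g,g'\text{ inside }K}\Phi(g)\mu(g')\Delta(g,\operatorname{tail}g'),\tag{5.2}$$

with $D(K)=0$ if $\mu(K)=0$.

**Lemma 5.1:** The following quantities are negligible.

(1) $\sum_g\Phi(g)|\ell_a(g)-\ell_b(g)|$.

(2) The total $\mu$-weight of the arcs having an end $i$ such that $p_i$ differs from $\theta_K$ somewhere on $\mathcal P_c$, where $K$ is the class of $i$. The same holds for $\mathcal P_d$.

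(3) $\sum_KD(K)$, where $K$ ranges over the classes.

(Proof) We work with $\mathbb P_{\mathcal M(ab+cd)}$. The families defining this law and $\Phi$ are preserved when the couples other than $ab$ are permuted, cells going to cells. Put

$$\lambda_0(g)=\tfrac12\sum_{x=a,b}\mathbb E_Xh_g(X\cup x),\qquad\lambda_1(g)=\tfrac12\sum_{x=a,b}\mathbb E_Xh_g(X\cup x\cup c\cup d).$$

Then $\mu=\Phi(\lambda_0+\lambda_1)/2$.

(1) Let $\omega$ select a subset of the couples consisting of $cd$ and the switches $j\ge t$. There are more than $q$ of these couples. Let $X(\omega)$ be the union of the selected couples, the fixed part of the background, and a random set of A-edges. For $x=a,b$, apply Lemma 3.4 to $w_g(\omega)=\Phi(g)\mathbb Eh_g(X(\omega)\cup x)$, whose sum is at most 2. By symmetry,

$$\sum_g\Phi(g)\big|\mathbb E_Xh_g(X\cup x)-\mathbb E_Xh_g(X\cup x\cup c\cup d)\big|$$

is negligible. This proves (1). It also shows that $\sum_g\Phi|\lambda_0-\lambda_1|$ is negligible, so we may weigh arcs by $\Phi\lambda_0$ or $\Phi\lambda_1$ in place of $\mu$.

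(2) By (5.1), the two ends of an arc used by $\Phi$ lie in one class and agree on $\mathcal P_c$. So it suffices to consider tails.

Insert $cd$, with first cell $c$, at position $k$ in the list of outer couples. By symmetry we may regard the resulting list as fixed and $k$ as an independent uniform position. Then $\Phi$ and $\lambda_0$ do not depend on $k$. Let $\mathcal G_j$ consist of the sets $X\cup z$, where $z$ is the first cell of one of the first $j$ couples in the list. A tail that is typical for $(\mathcal G_{k-1},\mathcal G_k)$ agrees with $\theta_K$ on all sets $X\cup c$. By Lemma 3.5, the other arcs have expected $\Phi\lambda_0$-weight at most $2\log_2|I|/q=o(1)$.

For the sets $X\cup(C-c)$, repeat the argument with the inner couples, the sets $(X\cup C)-z$ and the weight $\Phi\lambda_1$.

(3) Put

$$\hat{\mathcal Z}_0=\mathcal Z_0\cup\{U\cup c\cup d\mid U\in\mathcal Z_0\},\qquad\hat{\mathcal Z}_1=\mathcal Z_1\cup\{U-(c\cup d)\mid U\in\mathcal Z_1\}.$$

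Call the sets $[i]_{\hat{\mathcal Z}_0\cup\hat{\mathcal Z}_1}$ *subclasses*. By (5.1), $\Phi$ uses only arcs inside subclasses. The subclasses and $\mu$ are defined symmetrically in $cd$ and the switches $j\ge t$.

For arcs $g,g'$ inside a common subclass $K'$ with $\mu(K')>0$, put

$$w_{g,g'}(\omega)=\Phi(g)\frac{\mu(g')}{\mu(K')}\,\mathbb Eh_{g,\operatorname{tail}g'}(X(\omega)\cup x).$$

On the sets occurring here, $0\le h_{g,r}\le h_g$. So these at most $|I|^4$ functions are nonnegative, with sum at most 2. As in (1), Lemma 3.4 shows that the sum of $D(K')$ over all subclasses is negligible.

It remains to compare classes with subclasses. Insert $cd$ at position $t$ in the list of switches. By symmetry, regard the list as fixed and $t$ as an independent uniform position. For $\omega\in\{0,1\}^{2q+1}$, let $X'(\omega)$ be the union of the selected listed couples, all inner couples, and a random set of A-edges. Put

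$$w'_g(\omega)=\tfrac12\Phi(g)\sum_{x=a,b}\mathbb Eh_g(X'(\omega)\cup x).$$

These weights are nonnegative, with sum at most 2.

Let $\mathcal G(\omega_{\le j})$ consist of all possible sets $X'(\omega')\cup z$, where $\omega'$ agrees with $\omega$ in the first $j$ positions and $z$ is as in $\mathcal Z_0$. For fixed $\omega$ these families form a chain. By Lemma 3.5, for uniform $t$ and $\omega$, the arcs whose tail is not typical for $(\mathcal G(\omega_{\le t}),\mathcal G(\omega_{\le t-1}))$ have expected $w'(\omega)$-weight at most $2\log_2|I|/q$.

When $\omega_{\le t}=(\zeta,0)$, this pair of families is $(\mathcal Z_0,\hat{\mathcal Z}_0)$, and the conditional average of $w'_g$ is $\Phi(g)\lambda_0(g)$. The event $\omega_t=0$ has probability $1/2$. Hence the arcs whose tail is not typical for $(\mathcal Z_0,\hat{\mathcal Z}_0)$ have negligible weight. The same holds for $(\mathcal Z_1,\hat{\mathcal Z}_1)$: use the sets $(X'(\omega')\cup a\cup b)-z$ with $z$ as in $\mathcal Z_1$, and the prefix $(\zeta,1)$.

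By Lemma 3.5, the elements of a class $K$ that are typical in both senses lie in one subclass $K^*$. Thus $\sum_K(\mu(K)-\mu(K^*))$ is negligible. Since $\Phi(g)\Delta(g,r)\le2\mu(g)$, we have

$$D(K)\le D(K^*)+4(\mu(K)-\mu(K^*)).$$

This proves (3). Q.E.D.

The last lemma is deterministic. A *point* is a pair $u=(u_1,u_2)$ of real functions, each on a fixed finite probability space. We write $|u_j|$ for the $L^1$-norm. The *cross* is the set of points with $u_1=0$ or $u_2=0$. For an arc $g=(v,u)$, put $\ell_j(g)=|u_j-v_j|$. For a point $r$, put

$$F_r(u)=|(u_1-r_1)^+|-|(u_2-r_2)^+|.$$

**Lemma 5.2:** Let $\Phi$ and $\eta$ be flows on a finite set of points. Suppose that $u\ge v$ for every arc $(v,u)$ used by $\Phi$, and that $\partial(\Phi+\eta)$ vanishes outside the cross. Put $\mu(g)=\Phi(g)(\ell_1(g)+\ell_2(g))/2$, $\mu=\sum_g\mu(g)$, and

$$\begin{aligned}e&=\sum_g\eta(g)(\ell_1(g)+\ell_2(g))+\sum_g\Phi(g)|\ell_1(g)-\ell_2(g)|,\\ z_j&=\sum_{g=(v,u)}\Phi(g)(|u_j|-|v_j|),\\ D&=\frac1\mu\sum_{g=(v,u),\,g'}\Phi(g)\mu(g')\,\big|F_{\operatorname{tail}g'}(u)-F_{\operatorname{tail}g'}(v)\big|,\end{aligned}$$

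with $D=0$ if $\mu=0$. Then

$$|z_1+z_2|\le22e,\qquad\mu\le100(|z_1|+e+D).\tag{5.3}$$

(Proof) Keep the arcs of $\Phi$ and of $\eta$ distinct. Decompose $\Phi+\eta$ into weighted cycles and weighted paths with both ends on the cross. For such a path or cycle $\Gamma$, let $L(\Gamma)$ and $e(\Gamma)$ be its contributions to $\mu$ and $e$ per unit weight. Call $\Gamma$ *good* if $L(\Gamma)>10e(\Gamma)$.

Let $\Gamma$ run from $v$ to $u$, with $u=v$ for a cycle. Its $\Phi$-arcs are nondecreasing. So both the mean and the norm of $u_j-v_j$ differ from $L(\Gamma)$ by at most $e(\Gamma)$. A good $\Gamma$ therefore has $u_1\ne v_1$ and $u_2\ne v_2$. It is a path of one of two types:

$$\text{type 1: }\ v_1=0,\ u_2=0;\qquad\qquad\text{type 2: }\ v_2=0,\ u_1=0.$$

Per unit weight, a path of type 1 contributes $(L(\Gamma),-L(\Gamma))$ to $(z_1,z_2)$, with an error of at most $2e(\Gamma)$ in each coordinate. For type 2 the signs are reversed. Any other $\Gamma$ contributes at most $11e(\Gamma)$ in absolute value to each coordinate. Let $\mu_1,\mu_2$ be the parts of $\mu$ carried by good paths of the two types. Then

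$$\mu_1+\mu_2\ge\mu-10e,\qquad|z_1-(\mu_1-\mu_2)|\le11e,\qquad|z_2+(\mu_1-\mu_2)|\le11e.\tag{5.4}$$

This gives the first inequality in (5.3).

Now let $\Gamma$, from $v$ to $u$, and $\Gamma'$ be good paths of opposite types with $L(\Gamma')\le L(\Gamma)$. By symmetry, assume that $\Gamma$ has type 1. Every point $r$ on $\Gamma'$ satisfies $|r_1^+|\le e(\Gamma')$ and $|r_2^-|\le e(\Gamma')$. Consequently,

$$\begin{aligned}F_r(u)-F_r(v)&\ge|(u_1-r_1)^+|-|r_1^-|-|r_2^-|\\&\ge\mathbb Eu_1-|r_1^+|-|r_2^-|\\&\ge L(\Gamma)-e(\Gamma)-2e(\Gamma').\end{aligned}$$

The $\eta$-arcs of $\Gamma$ change $F_r$ by at most $e(\Gamma)$ in total. So the absolute changes along its $\Phi$-arcs sum to at least $0.6L(\Gamma)$. Summing over all such pairs of paths gives

$$\mu D\ge0.6\,\mu_1\mu_2.$$

If $|z_1|+e\ge\mu/100$, we are done. Otherwise (5.4) gives $\mu_1+\mu_2\ge0.9\mu$ and $|\mu_1-\mu_2|\le0.11\mu$. Then $\mu_1\mu_2\ge0.19\mu^2$, and $D\ge\mu/10$. Q.E.D.

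(Proof of Theorem 3.1) Assume (3.4). For $i$ in a class $K$, put $u^i=p_i-\theta_K$. Let $|u^i|_x$ be the average of the absolute value of $u^i$ over $\mathcal P_x$. For distinct central cells $x,x'$, define

$$z_K(x,x')=\sum_{i\in K}Y_{xx'}(i)\,|u^i|_x.$$

For quantities indexed by the classes, write $\simeq$ if the sum over $K$ of their absolute differences is negligible.

By Corollary 4.3, there is a flow $\eta$ inside classes, of negligible cost in (4.2), such that

$$\partial(\Phi_{ab}+\eta)=\partial\Phi_{ad}+\partial\Phi_{bc}-\partial\Phi_{cd}.\tag{5.5}$$

This identity holds in each class separately. The arcs used by $\Phi_{bc}$ and $\Phi_{cd}$ have $h_g=0$ on $\mathcal P_a$. Taking the inner product with $(|u^i|_a)_{i\in K}$ therefore gives $z_K(a,b)\simeq z_K(a,d)$. By permuting the central cells,

$$z_K(x,x')\simeq z_K(x,x'')\qquad(x,x',x''\text{ distinct}).\tag{5.6}$$

Next map $i\in K$ to the point $(u^i|_{\mathcal P_a},\,u^i|_{\mathcal P_b})$. The arcs of $\Phi_{cd}$ become loops. By Lemma 5.1(2), the arcs of $\Phi_{ad}$ have second component zero at both ends, apart from arcs of negligible total weight. Likewise, the arcs of $\Phi_{bc}$ have first component zero at both ends, apart from arcs of negligible total weight.

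Add the reversals of these exceptional arcs, with their flow values, to $\eta$. By (5.5), Lemma 5.2 now applies to $\Phi_{ab}$ in each class. Its errors $e_K$ have a negligible sum, by Corollary 4.3 and Lemma 5.1(1), (2). Its quantity $D$ equals (5.2), because $\theta_K$ cancels in differences. We obtain $z_K(a,b)\simeq-z_K(b,a)$, and similarly for every other two central cells. Together with (5.6), this gives

$$z_K(a,b)\simeq-z_K(b,a)\simeq-z_K(b,c)\simeq z_K(c,b)\simeq z_K(c,a)\simeq-z_K(a,c)\simeq-z_K(a,b).$$

Hence $\sum_K|z_K(a,b)|$ is negligible. On the other hand, with probability tending to one, (5.1) and (5.3) give

$$2=\sum_K\mu(K)\le100\sum_K\big(|z_K(a,b)|+e_K+D(K)\big).$$

By Lemma 5.1(3), the right-hand side is negligible. This is a contradiction. Q.E.D.

## 6. RELATION TO OTHER POLYHEDRA

**(a) Systems on $\{0,\pm1\}$-Vectors**

Let $f$ be submodular on a sublattice $\mathcal D$ of $3^E$ in the sense of [7], and let

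$$\hat P(f)=\{x\in\mathbb R^E\mid\forall(X,Y)\in\mathcal D:\ x(X)-x(Y)\le f(X,Y)\}.$$

Take two copies $E^+,E^-$ of $E$ and a new element $\hat e$. The map

$$(X,Y)\mapsto X^+\cup(E-Y)^-\cup\{\hat e\}$$

turns the lattice operations into union and intersection. Adjoin $\emptyset$ with value zero, and impose $y(e^+)=y(e^-)=x(e)$ and $y(\hat e)=-x(E)$. This is a submodular formulation of $\hat P(f)$ of size $2|E|+1$. So $P_n$ is not a projection of any such polyhedron, or of an affine section of one, in dimension $2^{o(n)}$.

Suppose that $f$ is integer-valued. Under the additional condition (§) of [7], $\hat P(f)$ equals its integer hull. Without (§), the integer hull may have no small submodular formulation at all.

To see this, let $E$ be the edge set of $K_n$ with $n\ge4$, and let $\mathcal D=\{(X,E-X)\mid X\subseteq E\}$. Put $f(X,E-X)=|V(X)|-n/2$, where $V(X)$ is the set of vertices covered by $X$. The system says that $x(E)=n/2$ and $2x(X)\le|V(X)|$ for all $X$. Its integer solutions are exactly the perfect matchings. Its integer hull therefore needs size $2^{\Omega(\sqrt{|E|})}$.

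**(b) Submodular Flows and Bisubmodular Polyhedra**

Generalized polymatroids, intersections of two polymatroids and the Edmonds–Giles polyhedra [5] have submodular formulations of size linear in their ground sets or digraphs; see [8].

Let $R$ be one of these polyhedra and $T$ a linear map. Suppose that, for every real weight vector $w$, the maximum weight of a perfect matching equals $\max\{\langle Tw,y\rangle\mid y\in R\}$. Then $P_n=T^\top R$, so the ground set or digraph of $R$ has size $2^{\Omega(n)}$.

The proof of Theorem 3.1 uses the formulation only through Lemma 3.3. That lemma holds, with $|I|=2N$, for every polyhedron in $\mathbb R^N$ whose cones of feasible directions are generated by vectors of the forms $\pm e_i$ and $\pm e_i\pm e_j$. Replace $y$ by $(y,-y)$, and give the two copies of $i$ the functions $\pm p_i/2$. Each generator then becomes one arc, or two arcs with the same function $h_g$. Thus Theorem 3.1 remains true when bisubmodular polyhedra [1] are allowed as well.

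**(c) Linear and Semidefinite Formulations**

The closest earlier result is Rothvoss's bound $2^{\Omega(n)}$ for linear extended formulations of $P_n$ [14]. Braun and Pokutta [2] extended it to approximations by an entropy argument. Our use of exchangeable blocks in Section 4 follows these papers and Razborov [12]. They work with rectangles or nonnegative factorizations of the slack matrix, which a submodular formulation does not supply. Lemma 3.3 gives a nonnegative decomposition only on the sets tight for one matching. That alone is not an obstruction, since the tangent cones of $P_n$ have small linear formulations [15]. The contradiction comes from comparing the decompositions at different matchings.

Exponential bounds are also known for uncapacitated flow formulations [6] and for semidefinite formulations [11]. In the opposite direction, $P_n$ is a Minkowski difference of two polytopes with linear formulations of polynomial size [9]. For linear formulations with general integer variables, see [3]. Corollary 3.2(3) is restricted to 0-1 variables, but permits arbitrary submodular constraints.

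**Remarks:** Submodular formulations pass to faces and projections without growing. Hence the bound $2^{\Omega(n)}$ also holds for the matching polytope and, by Yannakakis's reduction [16], for the traveling salesman polytope.

We have not computed $\gamma$. The proof requires the inequalities (2.3) to hold exactly, and it gives no bound when their right-hand side is lowered to a constant below 1.
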